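# Faithfulness of high-dimensional principal component scores for an arbitrary covariance structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plots of principal component (PC) scores are trusted even when the sample eigenvectors are inconsistent. Existing justifications rest on a model for the eigenvalues, such as pervasive or separated spikes. We show that no such model is needed. After each axis is rescaled by a factor computed from the sample eigenvalues, the leading $k=o(n)$ sample scores have the same distribution, asymptotically, as the scores of the whole population on the same axes. This holds jointly with any response variable, and simultaneously for all linear views of the scores, including views chosen from the data. The dimension and the covariance matrix are arbitrary. The only distributional condition is a law of large numbers for quadratic forms. We prove that this condition is also necessary within a natural class, and that $k=o(n)$ cannot be improved. As consequences, regression and classification on PC scores generalize to new observations, and PCA does not create clusters in log-concave data. Without the condition, it can display two sharp clusters in a population whose projections are all nearly normal.

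**Keywords:** High-dimensional data, Principal component analysis, Principal component scores, Quadratic forms, Sample compression, Visualization.

## 1 Introduction

Many high-dimensional analyses begin with principal component analysis (PCA). The observations are replaced by their leading scores, which are plotted, coloured by phenotype, and passed on to regression, clustering or classification. Yet the sample eigenvectors may be nearly orthogonal to the population eigenvectors.

Hellton and Thoresen (2014, 2017) asked why the plots can be trusted nevertheless. They showed that for pervasive signals, whose eigenvalues grow linearly with the dimension $p$, the sample scores are approximately a rescaled copy of the population scores. They left open the consequences for regression, clustering and classification.

An analyst rarely knows whether the displayed components are pervasive, weak or tied. There is also a real risk of overfitting, because the axes are fitted to the points being displayed. When $p/n\to\infty$, a data-dependent projection of Gaussian noise can exhibit any prescribed distribution (Bickel et al., 2018). The general question is therefore whether a pattern seen in the scores exists in the population, whatever the eigenvalues may be.

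We show that the answer is governed by the concentration of quadratic forms of a single observation. When they concentrate, the score plot is a true picture of the population as seen along the sample axes, up to the scale of each axis. Neither signal strength nor an eigengap plays any role.

Section 2 defines faithfulness and reviews earlier work, and Section 3 introduces the condition on the data. Section 4 proves sufficiency and states the converse. Section 5 gives implications and counterexamples.

## 2 Principal component analysis

### 2.1 Methods and notation

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)$. Here $x\in\mathbb R^p$ has mean zero and covariance $\Sigma$. The label $y\in[-1,1]^q$ may depend on $x$ in any way. We let $n\to\infty$ with $q$ fixed, while $p$ and the law of $(x,y)$ may vary arbitrarily with $n$.

After rotating and discarding null directions, $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p>0$. The standardized population scores are $z=\Sigma^{-1/2}x$. Write $X=[x_1,\dots,x_n]$ and $Z=[z_1,\dots,z_n]$.

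Let $\bar x$ be either the sample mean or zero; both conventions are covered. The matrix $n^{-1}\sum_i(x_i-\bar x)(x_i-\bar x)^T$ has eigenvalues $d_1\ge d_2\ge\cdots$, padded with zeros, and orthonormal eigenvectors $\hat v_j$. The first $k$ standardized scores of a point $x$ are
$$\hat z(x)=\big(d_j^{-1/2}\,\hat v_j^T(x-\bar x)\big)_{j\le k},$$
where a coordinate with $d_j=0$ is set to zero.

Fix $m\ge 1$. A *view* is an $m\times k$ matrix $\Gamma$ with $\|\Gamma\|\le1$. It may select two components for a plot, rotate the scores, or form a fitted linear predictor. Given a diagonal matrix $R$ of scale factors, we compare
$$\hat P_\Gamma=\frac1n\sum_{i=1}^n\delta_{(\Gamma\hat z(x_i),\,y_i)}\qquad\text{with}\qquad P_\Gamma=\text{law of }\big(\Gamma R\,\hat z(x),\,y\big).$$
In $P_\Gamma$, the pair $(x,y)$ is a new observation and the sample is held fixed. Thus $\hat P_\Gamma$ is the labelled plot that the analyst sees, and $P_\Gamma$ is the corresponding plot of the population.

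Let $\mathrm d_{\rm BL}(P,Q)$ be the supremum of $|\int f\,dP-\int f\,dQ|$ over 1-Lipschitz functions with $|f|\le1$.

**Definition 1** (Faithfulness). The first $k$ scores are *faithful*, with scaling $R$, if
$$D_n=\sup_{\|\Gamma\|\le1}\mathrm d_{\rm BL}(\hat P_\Gamma,P_\Gamma)\to0\quad\text{in probability.}$$

Unless otherwise stated, we take an integer $k\le h<n$ and use
$$R_j=\frac1{n-h}\sum_{l=h+1}^n\frac{d_j}{d_j-d_l},\tag{1}$$
with $R_j=1$ if $d_j=d_{h+1}$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. A scalar added to a matrix means that multiple of the identity.

### 2.2 Summary of earlier results

For fixed $n$ and $p\to\infty$, Shen et al. (2012) found a common scaling of the scores when the spikes grow faster than $p$. Hellton and Thoresen (2014, 2017) treated linear growth, and Jung (2022) gave adjustments for sample and predicted scores in that setting.

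Predicted scores are known to be shrunk relative to sample scores. Kjems et al. (2001) and Abrahamsen and Hansen (2011) proposed renormalizations to restore generalization. Lee et al. (2010) derived the shrinkage factor in the spiked model, and Dey and Lee (2019) extended it to simple, distant spikes over a general bulk. Apart from normalization and the choice of $h$, formula (1) is the estimator of Dey and Lee; see also Ledoit and Péché (2011). These theorems concern second moments, which do not determine the shape of a plot.

The shape is known for finitely many separated spikes under additional assumptions on the noise (Montanari and Venkataramanan, 2021; Abbe et al., 2022; Zhong et al., 2022). Bloemendal et al. (2016) also analyse non-outlying components, for independent entries and a finite-rank perturbation of the identity.

More recently, Fan et al. (2026) and Ma and Misiakiewicz (2026) proved local laws and delocalization for dependent coordinates. They assume $p\asymp n$, a bounded regular spectrum, and quadratic forms that concentrate at nearly the Gaussian rate. Dinh et al. (2026) allow ties within a separated leading block of bounded size, when the effective rank is $o(n)$.

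To our knowledge, no earlier result identifies the labelled distribution of the scores for an arbitrary spectrum and dimension, or does so uniformly over views of $o(n)$ components.

## 3 Data structure and quadratic forms

**Definition 2.** The *quadratic fluctuation* of $x$ at sample size $n$ is
$$\omega_n=n^{-1/2}\sup_{\|H\|_F\le1}E\,\big|z^THz-\operatorname{tr}H\big|.$$

Gaussian data have $\omega_n\le(2/n)^{1/2}$. We will need only $\omega_n\to0$. This is a relative of the conditions of Bai and Zhou (2008) and Yaskov (2016) for the Marchenko–Pastur law.

**Result 1.**

1. Replacing $x$ by a linear image of $x$ does not increase $\omega_n$.
2. Adjoining $p_0$ centred square-integrable variables, with arbitrary dependence, increases $\omega_n$ by at most $4(p_0/n)^{1/2}$.
3. Suppose $x$ is a linear image of a vector made of independent, centred, isotropic blocks of size at most $p_1$. If unit linear forms in each block have fourth moment at most $\kappa$, then $\omega_n^2\le(2+\kappa p_1)/n$.
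4. If $x$ is log-concave, then $\omega_n^2\le C\log(2p)/n$.

The proof is in the Appendix.

**Example 1.** Consider a latent variable model $x=Vf+\varepsilon$. The factor $f$ has dimension $o(n)$ and any centred distribution with finite variance, describing for instance subpopulations or admixture gradients. The noise is any linear image of independent blocks of size $o(n)$, with $\kappa$ bounded. Then $\omega_n\to0$ for every $p$ and every loading matrix $V$. The loadings may be pervasive, sparse, or too weak to detect.

What the condition can exclude is a noise level that varies between observations, as in Example 2 below.

## 4 Asymptotic results

**Condition 1.** $\omega_n\to0$.

**Condition 2.** $k/n\to0$.

**Theorem 1.** *Assume Conditions 1 and 2. Let $R$ be given by (1) with $h=\lceil\eta n\rceil$, where $0<\eta\le1/2$. Then, with an absolute constant $C$,*
$$\limsup_{n\to\infty}E\,D_n\le C\,m\,\eta^{1/3}.$$
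*Consequently, there is a deterministic sequence $h=o(n)$ for which the first $k$ scores are faithful.*

**Remark 1.** The second assertion follows from the first by a diagonal argument. The bound holds along every sequence of laws, and hence uniformly over all laws with $\omega_n$ below a given null sequence. So $h$ can be chosen to depend only on that sequence and on $k,m,q$, without knowledge of $\Sigma$ or $p$.

For the converse we consider data whose Gram matrices have fluctuations of Gaussian order.

**Condition 3.** There is a constant $C_0$ such that, for all $n$ and all positive semidefinite $H$,
$$E\|Z^THZ-\operatorname{tr}H\|\le C_0\big(\sqrt n\,\|H\|_F+n\|H\|\big).$$

This holds for Gaussian data. When $p=O(n)$, it also holds for Gaussian vectors multiplied by a bounded independent scale, which need not satisfy Condition 1.

**Theorem 2.** *Let $z$ satisfy Condition 3, let $\xi$ be an independent random sign, and take $\bar x=0$. The following are equivalent.*

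1. *Condition 1 holds for $z$.*
2. *For every sequence of linear images $x$ of $(\xi,z)$, every label and every $k=o(n)$, the first $k$ scores are faithful with some scaling.*
3. *The same holds for $k=m=1$.*

*The scaling in statements 2 and 3 may depend arbitrarily on the sample and on the true distribution.*

Theorem 2 is proved in the Appendix. The idea behind Theorem 1 is to leave out a block of observations. On that block, every view of the scores is close to a linear function specified by the remaining data and a small amount of information from the block. Such functions cannot overfit. Individual eigenvectors may change completely when the block is removed, and we never compare them.

### 4.1 Three lemmas

The first lemma is a Marchenko–Pastur theorem without restriction on $p$. Its treatment of the edge follows the approach of Silverstein and Choi (1995). What matters is that the constant in (2) is absolute.

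**Lemma 1.** *Assume Condition 1. Let $L=L_n$ be symmetric, with eigenvalues $\ell$ in a fixed interval $[0,\ell_*]$, where $\ell_*<1$. Suppose that $\nu_n=n^{-1}\sum_\ell\ell^2\delta_\ell$ converges weakly to $\nu$, and that $\int(1-\ell)^{-2}d\nu_n\le1$. Put*
$$K_j=Z^TL^jZ/n,\qquad a_j=\operatorname{tr}L^j/n,\qquad e=1+\int\frac{d\nu}{1-\ell}\in[1,2].$$

*(a) The spectral distribution of $K_1-a_1$ converges weakly in probability to a law $\mu$ on $[-2,e]$ with mean zero. Its transform $s(\zeta)=\int(\zeta-\gamma)^{-1}d\mu(\gamma)$ satisfies $s(e)=1$, and for all $\delta>0$,*
$$\int_{[e-\delta,e]}\frac{d\mu(\gamma)}{e-\gamma}\le2\delta^{1/2},\qquad\mu[e-\delta,e]\le2\delta^{3/2}.\tag{2}$$

*(b) If $\int(1-\ell)^{-2}d\nu=1$, then $e$ belongs to the support of $\mu$.*

*(c) Let $\bar K_2=K_2\mathbf 1\{K_2\le4\}$ be the spectral truncation of $K_2$. Then $K_2-\bar K_2$ has rank $o_P(n)$. There is a measure $\sigma\le4\mu$ such that $n^{-1}\operatorname{tr}\bar K_2f(K_1-a_1)\to\int f\,d\sigma$ in probability for bounded continuous $f$, and*
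$$\frac1{s(\zeta)}=\zeta-\int\frac{d\sigma(\gamma)}{\zeta-\gamma},\qquad\zeta\ge e.\tag{3}$$

*Proof.* Note that $\operatorname{tr}L^2\le n$, so that $E|(K_j)_{ii}-a_j|\le\omega_n$. Fix $\zeta$ with $\operatorname{Im}\zeta\ge4$, and put
$$G=(\zeta+a_1-K_1)^{-1},\qquad s_n=\operatorname{tr}G/n,\qquad \tau_j=\operatorname{tr}(K_jG)/n.$$
Let $G^{(i)}$ be the resolvent with observation $i$ removed, and let $Y=LZ_{-i}/n$. Block inversion gives
$$(K_jG)_{ii}=G_{ii}\big[(K_j)_{ii}+z_i^TL^{j-1}YG^{(i)}Y^Tz_i\big].\tag{4}$$

Write $Y=Y'+Y''$, where $Y''$ contains the columns $l$ with $(K_2)_{ll}>2$. Then
$$E\|Y\|_F^2\le1,\qquad E\|Y''\|_F^2\le2\omega_n,\qquad E\|Y'^TY'\|_F^2\le5/n.$$
The matrix of the quadratic form in (4) is a sum of two parts. One has Frobenius norm at most $\|Y'^TY'\|_F$, and the other has nuclear norm at most $2\|Y\|_F\|Y''\|_F$. Apply Definition 2 to the first and the bound $E|z^THz-\operatorname{tr}H|\le2\|H\|_*$ to the second. The form then differs from its trace by $o(1)$ in $L^1$.

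After padding with zeros, $G-G^{(i)}$ has rank one and norm at most one. The trace therefore differs from $\tau_{j+1}$ by at most $\|K_2\|/n$, and $E\|K_2\|\le1+n\omega_n+\sqrt n$. Averaging (4) over $i$ yields
$$\tau_j=s_n(a_j+\tau_{j+1})+o_P(1).$$
Since $|s_n|\le1/4$ and $\sup_{j\ge2}|\tau_j|\le\operatorname{tr}K_2/n=O_P(1)$, iteration gives
$$\tau_2=\Phi(s_n)+o_P(1),\qquad\Phi(s)=\int\frac{s\,d\nu}{1-s\ell}.$$
As $\tau_1=(\zeta+a_1)s_n-1$, we obtain $s_n=(\zeta-\Phi(s_n))^{-1}+o_P(1)$. The map $s\mapsto(\zeta-\Phi(s))^{-1}$ is a contraction of the disc $|s|\le1/3$. Hence $s_n$ converges to its fixed point $s(\zeta)$, and $1/s(\zeta)=\zeta+O(1/\zeta)$. The spectral distribution thus converges to a probability measure $\mu$ with transform $s$.

By analytic continuation, $\theta=1/s$ satisfies
$$\psi(\theta(\zeta))=\zeta,\qquad\psi(\theta)=\theta+\int\frac{d\nu}{\theta-\ell},$$
throughout the upper half-plane. Taking imaginary parts shows that $\theta(\zeta)$ lies in
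$$\Omega=\Big\{\theta\notin[0,\ell_*]:\int|\theta-\ell|^{-2}d\nu<1\Big\}.$$
The function $\psi$ is injective on $\Omega$, by Cauchy–Schwarz and the identity
$$\psi(\theta)-\psi(\theta')=(\theta-\theta')\Big(1-\int\frac{d\nu}{(\theta-\ell)(\theta'-\ell)}\Big).\tag{5}$$
Every real $\theta$ with $|\theta|>1$ lies in $\Omega$ and has $\psi'(\theta)>0$. The local inverses of $\psi$ therefore continue $s$ analytically, with real values, across $(e,\infty)$ and $(-\infty,-2)$. So $\mu$ is supported in $[-2,e]$ and $s(e)=1$. The expansion at infinity shows that its mean is zero.

For $\theta=\theta(e+\delta)>1$, use (5) with $\theta'=1$ and $(1-\ell)/(\theta-\ell)\le1/\theta$. This gives $\delta\ge(\theta-1)(1-1/\theta)\ge(1-1/\theta)^2$. Thus
$$\int\frac{\delta\,d\mu(\gamma)}{(e-\gamma)(e+\delta-\gamma)}=s(e)-s(e+\delta)\le\delta^{1/2},$$
which implies (2) and proves (a).

In (b), $\psi'(1)=0$, so $s'(\zeta)\to-\infty$ as $\zeta\downarrow e$. Hence $e$ is in the support.

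For (c), apply (a) to $L^2$. The spectral distribution of $K_2$ converges to a law on $[0,3]$ with mean $\nu(\mathbb R)$, which is also the limit of $\operatorname{tr}K_2/n$. Hence $K_2-\bar K_2$ has rank and trace $o_P(n)$. The measures $f\mapsto n^{-1}\operatorname{tr}\bar K_2f(K_1-a_1)$ are dominated by four times the spectral distribution of $K_1-a_1$. Their transforms are $\tau_2+o_P(1)$, which converges to $\zeta-1/s(\zeta)$. This proves (c). ∎

The second lemma is Maurey's sparsification (Pisier, 1981).

**Lemma 2.** *In a Hilbert space, a finite sum $\sum_lc_l\phi_l$ is within $M^{-1/2}\sum_l|c_l|\,\|\phi_l\|$ of a linear combination of at most $M$ of the $\phi_l$.*

*Proof.* Draw $M$ independent indices with probabilities proportional to $|c_l|\|\phi_l\|$, and average the corresponding unbiased estimates of the sum. The mean squared error is at most $(\sum_l|c_l|\|\phi_l\|)^2/M$. ∎

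The third is a sample compression bound in the manner of Littlestone and Warmuth (1986). A *box* is a product of intervals.

**Lemma 3.** *Take $b$ independent copies $(z_i,y_i)$ of $(z,y)$, a fixed subspace $W\subset\mathbb R^p$, and $n_0$ vectors in $\mathbb R^p$, each a fixed function of at most one $z_i$. Let $\mathcal W$ consist of the $p\times m$ matrices whose columns each lie in the sum of $W$ and the span of $M$ of these vectors. If $1\le M\le n_0$ and $mM\le b/2$, then*
$$E\sup_{w\in\mathcal W,\ \text{boxes }\mathcal B}\Big|\frac1b\sum_i\mathbf 1\{(w^Tz_i,y_i)\in\mathcal B\}-P\{(w^Tz,y)\in\mathcal B\}\Big|\le C_{m,q}\sqrt{\frac{\dim W+M\log(3n_0/M)}b}.$$

*Proof.* There are at most $(3n_0/M)^{mM}$ choices of vectors for the $m$ columns. Fix one, and condition on the at most $mM$ observations that it involves. The columns of $w$ now lie in a fixed space of dimension at most $\dim W+mM$.

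The events in question are intersections of $2(m+q)$ half-spaces, so their VC dimension is at most $C_{m,q}(\dim W+M)$ (Blumer et al., 1989). For a class of VC dimension $v$ and $b'$ independent observations, the expected uniform deviation is at most $C\sqrt{v/b'}$ (van der Vaart and Wellner, 1996). The deviation exceeds its mean by $t$ with probability at most $\exp(-2b't^2)$ (McDiarmid, 1989).

Apply these bounds to the remaining $b'\ge b/2$ observations and take a union bound over the choices. Restoring the omitted observations costs at most $mM/b$. ∎

### 4.2 Proof of Theorem 1

Fix a large integer $J$ with $J^{-3}\le\eta/4$, and put $r=\lceil n/J^3\rceil$. We let $n\to\infty$ first and $J\to\infty$ afterwards. Constants $C$ are absolute, so we may pass to subsequences. Assume that $p\ge r$; the easier case $p<r$ is treated at the end.

**Step 1: Capping the spectrum.** Let $\Sigma_0=\operatorname{diag}(\min(\lambda_j,\lambda_r))$. Multiplying $x$ by a constant changes neither the scores nor $R$. Choose this constant so that $L=n\Sigma_0$ has eigenvalues below one and
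$$\frac1n\sum_\ell\frac{\ell^2}{(1-\ell)^2}=1.$$
The top eigenvalue of $L$ has multiplicity at least $r$, so $\ell/(1-\ell)\le J^{3/2}$. Along a subsequence, all parts of Lemma 1 therefore apply.

Put $K=Z^T\Sigma Z$, $a=\operatorname{tr}\Sigma_0$ and $\gamma_l=nd_l-a$. The matrix $K-K_1$ is positive semidefinite, with rank at most $r$. If $\gamma_l^0$ are the decreasing eigenvalues of $K_1-a$, interlacing gives
$$\gamma^0_{l+1}\le\gamma_l\le\gamma^0_{l-r}\tag{6}$$
whenever the indices are in range. By Lemma 1(b) and Condition 2,
$$\gamma_k\ge e-o_P(1).\tag{7}$$

Let $\Lambda=e+3$, and let $\varphi(\gamma)$ be $(\gamma+3)/\Lambda$ clipped to $[0,1]$. Since $\varphi(\gamma)\le\exp\{-(e-\gamma)/5\}$ for $\gamma\le e$, the bound (2) gives
$$\sigma_t:=\int\varphi^t\,d\sigma\le4\int\varphi^t\,d\mu\le C(1+t)^{-3/2}.\tag{8}$$

**Step 2: The scale factors.** Put $\hat s_j=R_j/(nd_j)$ and $\delta=(\eta/8)^{2/3}$. By (2) and (6), $\gamma_{h+1}\le e-\delta$ with probability tending to one. In view of (7), we may thus write
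$$\hat s_j=\frac1{n-h}\sum_{l>h}\frac1{\gamma_j-\gamma_l},\qquad j\le k.$$
Replacing $\gamma_j$ by $\zeta_j=\max(\gamma_j,e)$ changes this by a factor $1+o_P(1)$, uniformly in $j$.

For $\zeta\ge e$, let
$$\chi_\zeta(\gamma)=\frac{\zeta+3}{\zeta-\min(\gamma,e-\delta)}.$$
These functions are monotone, bounded by $5/\delta$, and $5/\delta^2$-Lipschitz. By (6) and weak convergence, uniformly in $j$,
$$(\zeta_j+3)\hat s_j=\int\chi_{\zeta_j}\,d\mu+O(\eta/\delta)+o_P(1).$$
By (2), $|\int\chi_\zeta \,d\mu-(\zeta+3)s(\zeta)|\le10\delta^{1/2}$. Also $(\zeta+3)s(\zeta)\ge1$. Therefore
$$\max_{j\le k}|\hat s_j/s(\zeta_j)-1|\le C\eta^{1/3}+o_P(1).$$

Expand (3) as a geometric series and truncate it:
$$\theta_J(\zeta)=\zeta-\frac1\Lambda\sum_{t=1}^J\sigma_{t-1}\Big(\frac{\Lambda}{\zeta+3}\Big)^t.$$
On $[e,\infty)$ we have $s\le1$, and $|\theta_J-1/s|\le CJ^{-1/2}$ by (8). With probability tending to one, it follows that
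$$\max_{j\le k}\hat s_j\le C,\qquad\max_{j\le k}|\hat s_j\theta_J(\gamma_j)-1|\le C(\eta^{1/3}+J^{-1/2}).\tag{9}$$

**Step 3: One coordinate of a view.** Let $u_j=n^{-1/2}(\hat z_j(x_i))_{i\le n}$. These are orthonormal eigenvectors of the Gram matrix of the $x_i-\bar x$, and $\hat v_j=Xu_j/\sqrt{nd_j}$. For $\alpha\in\mathbb R^k$ with $|\alpha|\le1$, define
$$c^t=\sqrt n\sum_{j\le k}\alpha_j\hat s_j\Big(\frac\Lambda{\gamma_j+3}\Big)^tu_j\quad(0\le t\le J),\qquad g=\Sigma Zc^0,\qquad\beta=\bar x^TXc^0.$$
By (7) and (9), with probability tending to one, $|c^t|^2\le Cn$ for all $\alpha$ and $t\le J$. We work on this event from now on. Direct substitution gives
$$\alpha^TR\hat z(x)=z^Tg-\beta,\tag{10}$$
$$z_i^Tg-\beta-ac_i^0-\frac1\Lambda\sum_{t=1}^J\sigma_{t-1}c_i^t=\sqrt n\sum_{j\le k}\alpha_j\hat s_j\theta_J(\gamma_j)u_{ji},\tag{11}$$
$$c^t\equiv\Lambda^{-1}(K-a+3)\,c^{t+1}\quad\text{modulo constant vectors}.\tag{12}$$
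By (9), the right side of (11) differs from $\alpha^T\hat z(x_i)$ by at most $C(\eta^{1/3}+J^{-1/2})$ in root mean square over $i$.

**Step 4: Leaving out a block.** Partition the indices into $J$ blocks whose sizes differ by at most one. Let $B$ be a block of size $b$, with complement $A$. Define
$$T=\varphi(K_{AA}-a),\qquad Y=\Sigma_0Z_A\mathbf 1\{(K_2)_{AA}\le4\},$$
$$N_0=\Sigma_0,\qquad N_t=\Lambda^{-1}YT^{t-1}Y^T\quad(1\le t\le J),\qquad F=YT^J.$$
These matrices depend only on the observations in $A$, and $\|Y\|^2\le4/n$. By Lemma 1 and interlacing, both
$$\Delta_1=\Lambda^{-1}(K_{AA}-a+3)-T\qquad\text{and}\qquad\Delta_2=\Sigma Z_A-Y$$
have rank at most $r+o_P(n)$.

Let $V$ be spanned by the constant vector and the ranges of $\Delta_1$ and $\Delta_2^T$. The rows of (12) indexed by $A$ read
$$c_A^t\equiv Tc_A^{t+1}+\Lambda^{-1}Y^TZ_Bc_B^{t+1}\pmod V.$$
Iterate this $J$ times and substitute into $g=\Sigma Z_Ac_A^0+\Sigma Z_Bc_B^0$. We obtain the key decomposition
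$$g=w_0+Fc_A^J+\sum_{t=0}^JN_tZ_Bc_B^t,\qquad w_0\in W,\tag{13}$$
where
$$W=\operatorname{range}(\Sigma-\Sigma_0)+\operatorname{range}\Delta_2+Y(V+TV+\dots+T^{J-1}V).$$
The space $W$ depends only on the observations in $A$, and $\dim W\le Cn/J^2+o_P(n)$.

Since $\varphi$ is monotone, interlacing gives $n^{-1}\operatorname{tr}T^t\le\int\varphi^td\mu+r/n+o_P(1)$. For $t\le2J$ this is at most $C(1+t)^{-3/2}+o_P(1)$. Hence
$$n\,E\|N_t\|_F^2\le C(1+t)^{-3/2}+o(1),\qquad E\|F\|_F^2\le CJ^{-3/2}+o(1).\tag{14}$$

We also have $\operatorname{tr}N_0=a$ and, for $1\le t\le J$,
$$|\Lambda\operatorname{tr}N_t-\sigma_{t-1}|\le C\min(t/J,\ t^{-3/2})+o_P(1).\tag{15}$$
The bound $Ct^{-3/2}$ holds for each of the two terms separately. For the other bound, pad the matrices indexed by $A$ with zeros. Then $nY^TY-\bar K_2$ and $T-\varphi(K_1-a)$ have rank at most $Cn/J+o_P(n)$. Consequently,
$$nY^TY\,T^{t-1}-\bar K_2\,\varphi(K_1-a)^{t-1}$$
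has rank at most $Ctn/J+o_P(n)$ and norm at most 8. Take normalized traces and apply Lemma 1(c).

**Step 5: Sparsification.** Give $\mathbb R^p\times\mathbb R^B$ the squared norm $|w|^2+|f|^2/b$. Consider the following elements and coefficients:

- For $l\in A$, take $(F_l,Z_B^TF_l)$ with coefficient $c_l^J$, where $F_l$ is column $l$ of $F$.
- For $i\in B$ and $0\le t\le J$, take $\big(N_tz_i,\ (z_l^TN_tz_i\mathbf 1\{l\ne i\})_{l\in B}\big)$ with coefficient $c_i^t$.

By (13), their weighted sum is
$$\Big(g-w_0,\ \ \big(z_i^T(g-w_0)-\textstyle\sum_tc_i^t\,z_i^TN_tz_i\big)_{i\in B}\Big).$$
Let $S_B^2$ be the sum of the squared norms in the first family. Let $S_{B,t}^2$ be the corresponding sum in the second family for a given $t$. Independence and isotropy give
$$ES_B^2=2E\|F\|_F^2,\qquad ES_{B,t}^2\le2b\,E\|N_t\|_F^2.\tag{16}$$

Apply Lemma 2 with $M=\lceil nJ^{-5/4}\rceil$. Let $w_B$ be $w_0$ plus the first component of the sparse combination. Let $I_B$ be the set of indices in $B$ that the combination uses, so that $|I_B|\le M$. For $i\notin I_B$, entry $i$ of its second component is exactly $z_i^T(w_B-w_0)$. Hence
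$$|g-w_B|^2+\frac1b\sum_{i\in B\setminus I_B}\Big|z_i^Tw_B-z_i^Tg+\sum_tc_i^t\,z_i^TN_tz_i\Big|^2\le\varepsilon_B^2,\tag{17}$$
where
$$\varepsilon_B=M^{-1/2}\Big(|c^J|S_B+\sum_t|c_B^t|S_{B,t}\Big).$$
Cauchy–Schwarz over the blocks gives, uniformly in $\alpha$,
$$\sum_B\frac bn\varepsilon_B\le\bar\varepsilon:=C\sqrt{\frac nM}\Big[\sum_B\frac bnS_B+\frac1J\sum_{t=0}^J\Big(\sum_BS_{B,t}^2\Big)^{1/2}\Big].$$
By (14) and (16),
$$\limsup E\bar\varepsilon\le CJ^{5/8}\big(J^{-3/4}+J^{-1}J^{1/4}\big)\le CJ^{-1/8}.\tag{18}$$

Next, $E|z_i^TN_tz_i-\operatorname{tr}N_t|\le C\omega_n$. So these differences are uniformly $o(1)$ outside a set of $o_P(n)$ indices that does not depend on $\alpha$. Outside this set, replacing the quadratic forms in (17) by their traces costs $o(1)$ in root mean square.

By (15), replacing $\operatorname{tr}N_t$ by $\sigma_{t-1}/\Lambda$ for $t\ge1$, in all blocks, costs at most
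$$C\sum_{t\ge1}\min(t/J,t^{-3/2})+o_P(1)\le CJ^{-1/5}+o_P(1)$$
in root mean square over all indices. The sets $I_B$ contain a fraction at most $CJ^{-1/4}$ of the indices. Combining these facts with (11) and (17), we find, uniformly in $\alpha$,
$$\frac1n\sum_B\sum_{i\in B}\min\big\{2,\ |z_i^Tw_B-\beta-\alpha^T\hat z(x_i)|\big\}\le C\eta^{1/3}+CJ^{-1/5}+\bar\varepsilon+o_P(1).\tag{19}$$

**Step 6: From the sample to the population.** Apply the construction to each row of $\Gamma$. Now $w_B$ is a $p\times m$ matrix and $\beta\in\mathbb R^m$. Define
$$\hat Q_\Gamma=\frac1n\sum_B\sum_{i\in B}\delta_{(w_B^Tz_i-\beta,\,y_i)},\qquad Q_\Gamma=\sum_B\frac bn\operatorname{Law}(w_B^Tz-\beta,\,y).$$
By (18) and (19),
$$\limsup E\sup_\Gamma\mathrm d_{\rm BL}(\hat P_\Gamma,\hat Q_\Gamma)\le Cm(\eta^{1/3}+J^{-1/8}).\tag{20}$$
By (10), (17), (18) and $E|z^Tw|\le|w|$,
$$\limsup E\sup_\Gamma\mathrm d_{\rm BL}(Q_\Gamma,P_\Gamma)\le CmJ^{-1/8}.\tag{21}$$

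Let $\Delta$ be the largest difference between $\hat Q_\Gamma$ and $Q_\Gamma$ on a box, over all $\Gamma$. Apply Lemma 3 in each block, conditionally on its complement, with $n_0\le4n$. The shift $\beta$ is absorbed into the box. For large $J$ this gives
$$\limsup E\Delta\le C_{m,q}J^{-1/8}\sqrt{\log J}.\tag{22}$$

Fix $U\ge2$, and partition $[-U,U]^{m+q}$ into $n_U$ boxes of diameter at most $1/U$. Each score coordinate has mean square at most one under $\hat P_\Gamma$. So $\hat Q_\Gamma$ puts mass at most $m/(U-1)^2+\mathrm d_{\rm BL}(\hat P_\Gamma,\hat Q_\Gamma)$ outside the cube. Approximating a test function by a constant on each box gives
$$\mathrm d_{\rm BL}(\hat Q_\Gamma,Q_\Gamma)\le\frac2U+\frac{2m}{(U-1)^2}+2\,\mathrm d_{\rm BL}(\hat P_\Gamma,\hat Q_\Gamma)+2n_U\Delta.\tag{23}$$

It remains to treat $p<r$. Then $d_l=0$ for $l>h$, so $R=I$. Take $\hat Q_\Gamma=\hat P_\Gamma$ and $Q_\Gamma=P_\Gamma$. Lemma 3, applied to the whole sample with $W=\mathbb R^p$, gives (22). The other three bounds hold as stated.

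Combining (20)–(23), and letting first $J\to\infty$ and then $U\to\infty$, proves the theorem. ∎

## 5 Implications for visualization and further analysis

Because Theorem 1 is uniform in the view, the view may be chosen after inspecting the scores and the labels. The following result addresses the three uses of scores raised by Hellton and Thoresen. In each part, $D_n\to0$ under Conditions 1 and 2, with $h=o(n)$ chosen as in Theorem 1.

**Result 2.**

1. *Regression.* For any loss $f(\Gamma\hat z,y)$ that is bounded by one and 1-Lipschitz, the training loss differs from the population loss of $\Gamma R\hat z(x)$ by at most $D_n$, for all views. An empirical risk minimizer is within $2D_n$ of the best view for the population.
2. *Classification.* Let $y\in\{-1,1\}$. For all $|\alpha|\le1$, $\alpha_0\in\mathbb R$ and $0<\epsilon\le1$,
$$P\{y(\alpha^TR\hat z(x)+\alpha_0)\le0\mid\text{sample}\}\le\frac1n\#\{i:y_i(\alpha^T\hat z(x_i)+\alpha_0)\le\epsilon\}+\frac{D_n}\epsilon.$$
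3. *Clustering.* If $x$ is log-concave, the empirical distribution of every view of the scores is within $D_n$ of a log-concave law. Here Condition 1 holds whenever $\log p=o(n)$.

*Proof.* Part 1 follows from the definition of $D_n$. For part 2, use the ramp loss with margin $\epsilon$. Part 3 follows from Result 1 and the fact that affine images of log-concave laws are log-concave. ∎

Part 3 shows that even projection pursuit among $o(n)$ components cannot find separated clusters in log-concave data. Projection pursuit on the original variables can do so when $p/n\to\infty$. The limit on the number of components is sharp.

**Result 3.** Let $x\sim N(0,I_n)$, $\bar x=0$ and $k=\lceil cn\rceil$, with $0<c\le1$. Then no scaling makes the scores faithful.

*Proof.* The span of $u_1,\dots,u_k$ is a uniformly distributed subspace. Project a fixed, balanced vector of signs onto it, and normalize to mean square one. This is a view of the scores. By rotational invariance, its empirical distribution tends to
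$$\tfrac12N(\sqrt c,1-c)+\tfrac12N(-\sqrt c,1-c).$$
This law is at positive distance from the family of centred normal laws, which contains every population projection. ∎

The next example shows how misleading a plot can be when Condition 1 fails.

**Example 2** (Two false clusters). Let $p/n\to\infty$ and $\bar x=0$. Take independent $\xi\sim N(0,1)$ and $\varepsilon\sim N(0,I_p)$. Fix a small $\delta$ and then a large $\lambda$. Let $f(t)$ be $|t|$ clipped to $[\delta,1/\delta]$, put $\kappa=E[\xi^2/f(\xi)]$, and define
$$x=\Big(\sqrt{\tfrac{\lambda}{n\kappa}}\,\xi,\ \ (np)^{-1/4}\rho\,\varepsilon\Big),\qquad\rho^2=1-\lambda\sqrt{n/p}\,\big(f(\xi)-Ef(\xi)\big).$$
Since $\rho\to1$ uniformly, all standardized projections of $x$ converge uniformly to $N(0,1)$.

The Gram matrix of the $\varepsilon_i$ differs from $pI$ by at most $(2+o_P(1))\sqrt{np}$ in norm. Write $\boldsymbol\xi=(\xi_1,\dots,\xi_n)^T$. Up to a multiple of the identity and a matrix of norm at most $2+o_P(1)$, the matrix $X^TX$ therefore equals
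$$\lambda\Big[\frac{\boldsymbol\xi\boldsymbol\xi^T}{n\kappa}-\operatorname{diag}f(\xi_i)\Big].$$
The matrix in brackets has second eigenvalue at most $-\delta$. It maps the vector $(\xi_i/f(\xi_i))_i$ to a vector of length $o_P(\sqrt n)$. So $u_1$ is within $O(1/(\lambda\delta))+o_P(1)$ of the normalization of that vector, up to sign.

As $\delta\to0$, $\xi/f(\xi)$ tends to $\operatorname{sign}\xi$ in $L^2$. The histogram of the first PC score can thus be arbitrarily close to two point masses at $\pm1$, although no projection of the population has any clusters.

## 6 Conclusion

The reliability of a score plot does not depend on pervasiveness or on any other property of the eigenvalues. Under a law of large numbers for quadratic forms, every view of the leading $o(n)$ scores shows a true projection of the population, together with its relation to any response. Among data with Gram fluctuations of Gaussian order, this law of large numbers is exactly what is needed for the statement to hold for every covariance structure.

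The eigenvalues still determine which projection is shown. Without a gap, it need not be close to the leading population plane. Faithfulness also concerns proportions of observations, so it says nothing about a vanishing fraction of outlying points. Finally, the results require $n\to\infty$ and give no rate. An explicit rate, with a corresponding choice of $h$, remains to be found.

## Appendix

**Proof of Result 1.** The quantity $\omega_n$ does not depend on the choice of whitening, and $H$ may be taken symmetric.

1. A whitened linear image of $x$ has the form $Oz$ with $OO^T=I$, and $\|O^THO\|_F=\|H\|_F$.
2. Whiten the enlarged vector as $(z,z')$, with $\dim z'\le p_0$. For $\|H\|_F\le1$, the cross term contributes at most $2E(|z'||H_{21}z|)\le2\sqrt{p_0}$. The term in $z'$ alone contributes at most $2\|H_{22}\|_*\le2\sqrt{p_0}$.
3. By part 1, it suffices to treat the block vector itself. The off-diagonal blocks of $H$ contribute variance at most $2\|H\|_F^2$, and their contribution is uncorrelated with that of the diagonal blocks. By Minkowski's inequality, a diagonal block $H_{bb}$ contributes at most $\kappa\|H_{bb}\|_*^2\le\kappa p_1\|H_{bb}\|_F^2$.
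4. An isotropic log-concave vector satisfies $\operatorname{var}f(z)\le C\log(2p)\,E|\nabla f(z)|^2$ (Klartag, 2023). Take $f(z)=z^THz$. ∎

**Proof of Theorem 2.** Statement 1 implies statement 2 by Result 1 and Theorem 1. Statement 2 contains statement 3. Suppose now that $\omega_n$ stays away from zero along a subsequence. Constants below may depend on $C_0$.

*Choice of a quadratic form.* Take a symmetric $H$ with $\|H\|_F\le n^{-1/2}$ that nearly attains $\omega_n$, and keep its positive or negative part. Removing the eigenvalues above $U/n$ changes the mean absolute deviation of the form by at most $2/U$. Choose $U$ large and rescale. We obtain a positive semidefinite $H$ and a constant $c_1>0$ with
$$\sqrt n\|H\|_F+n\|H\|\le1,\qquad E|\pi|\ge c_1,\qquad\text{where }\pi=z^THz-\operatorname{tr}H.$$

Let $\Xi=Z^THZ-\operatorname{tr}H$, whose diagonal entries are the $\pi_i$. Apply Condition 3 to $H$ and to $nH^2$. The event
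$$\mathcal E=\{\|\Xi\|\le4C_0,\ \ n\|HZ\|^2\le1+4C_0\}$$
has probability at least $1/2$. Moreover, by independence,
$$C_0\ge E\max_i|\pi_i|\ge\tfrac n2\,E\big[|\pi|\mathbf 1\{|\pi|>4C_0\}\big].$$
Put $y'=\operatorname{sign}\pi$. The law of large numbers for the truncated variables then gives, on $\mathcal E$,
$$\frac1n\sum_i(y_i'-Ey')\pi_i=E|\pi|+o_P(1).\tag{24}$$

*The sample plot.* For a large constant $\lambda$, take $x=(\sqrt{\lambda/n}\,\xi,\ H^{1/2}z)$ and $y=(\xi,y')$. With $u_0=\boldsymbol\xi/\sqrt n$, the Gram matrix is $\operatorname{tr}H+\lambda u_0u_0^T+\Xi$. On $\mathcal E$, first-order perturbation gives, up to sign,
$$u_1=u_0+\lambda^{-1}(I-u_0u_0^T)\Xi u_0+O(\lambda^{-2}).$$

Let $\chi$ be smooth, odd and compactly supported, with $\chi(t)=t$ on $[-2,2]$. Use the bounded Lipschitz test function $f(t,y)=\xi\chi(t)(y'-Ey')$. Expand $\chi(\xi_i\hat z(x_i))$ about 1. Given $Z$, the contribution of the off-diagonal entries of $\Xi$ has mean zero and variance $O(\|\Xi\|_F^2/n^2)=O(1/n)$. By (24), on $\mathcal E$,
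$$\frac1n\sum_if(\hat z(x_i),y_i)=\lambda^{-1}E|\pi|+O(\lambda^{-2})+o_P(1).\tag{25}$$

*The population plot.* Whatever the scaling, the predicted score is proportional to $(\lambda/n)(\boldsymbol\xi^Tu_1)\xi+z^THZu_1$. On $\mathcal E$ it therefore equals $\beta\xi+w^Tz$, with $|w|\le C|\beta|/\lambda$.

If $|\beta|\le10$, averaging over $\xi$ shows that the population mean of $f$ is
$$E\Big[(y'-Ey')\,\frac{\chi(\beta+w^Tz)+\chi(\beta-w^Tz)}2\Big]=O(|w|^2)=O(\lambda^{-2}).$$
For large $\lambda$, this differs from (25) by at least $c_1/(2\lambda)-o_P(1)$.

If $|\beta|>10$, the predicted score exceeds 5 in absolute value with probability $1-O(\lambda^{-2})$. At most a fraction $1/16$ of the sample scores exceed 4 in absolute value.

In both cases $D_n$ is bounded away from zero with probability at least $1/2-o(1)$ along the subsequence. So statement 3 fails. ∎
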